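\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}^1}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{A Universality Theorem for Sparse Dictionary Learning\\ with Three-Dimensional Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse dictionary learning (SDL) is a standard test problem for proximal alternating methods, whose theory is developed for general nonconvex and nonsmooth programs. One may hope that the bilinear structure of SDL makes it easier than the general case. We show that in the worst case it does not, even for signals in $\R^3$ and two atoms per signal. For every nonempty compact real algebraic set $V$ defined over $\Q$, we construct rational signals whose exact $2$-sparse factorizations, with a given number of unit atoms, form finitely many disjoint copies of $V$. No support pattern is prescribed. For a suitable penalty and a suitable bound on the codes, these factorizations are exactly the global minimizers of the $\ell_0$-penalized model. The construction also classifies exact SDL for every fixed dimension $n$ and sparsity $s$. The problem is polynomial if $s=1$ or $s\ge n$, and otherwise it is complete for the existential theory of the reals under randomized reductions. For $n=14$ and $s=3$ we give a deterministic reduction. Finally, the Kurdyka--{\L}ojasiewicz exponent of the penalized model can be within $2^{-k}$ of one with polynomially many atoms and signals in $k$.
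\end{abstract}

\section{Introduction}

Sparse dictionary learning (SDL) seeks a few vectors, called atoms, such that each given signal is a combination of very few of them. For signals $Y\in\R^{n\times p}$, a dictionary $D\in\R^{n\times m}$ and codes $W\in\R^{p\times m}$, a common formulation is
\begin{equation}\label{eq:model}
\min_{D,W}\ \Psi(D,W):=\tfrac12\|Y-DW^\top\|^2+\lambda\|W\|_0+\mathcal X_{\mathcal W}(W)+\mathcal X_{\mathcal D}(D).
\end{equation}
The two indicator functions bound the entries of $W$ by $U_b$ in absolute value and require the columns of $D$ to have unit norm \cite{bao}.

Wang, Liu, Song and Su \cite{ipad} use \eqref{eq:model} to test their inexact proximal alternating direction method (IPAD). Like its predecessors PAM \cite{pam} and PALM \cite{palm}, IPAD is analyzed through the Kurdyka--{\L}ojasiewicz (K{\L}) inequality. Such an analysis gives convergence to a critical point, at a rate set by an unknown exponent of the objective. The authors conjecture that nothing better can be said without more assumptions.

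This leaves open whether their own application supplies those assumptions. The coupling in \eqref{eq:model} is bilinear, and the optimizer is free to choose which atoms serve which signal. One might therefore expect simple solution sets and moderate exponents, and expect that guessing the supports is the only source of hardness. We show that these expectations fail in dimension three, the last one subject to a complexity hypothesis.

\subsection{Contributions}

Let $\mathrm{SDL}(n,s)$ be the following problem: given $Y\in\Q^{n\times p}$ and $m$, decide whether $Y=DW^\top$ for real matrices with at most $s$ nonzero entries in each row of $W$. The class $\exists\R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations. It contains NP. We prove three results.
\begin{enumerate}
\item Every nonempty compact real algebraic set over $\Q$ occurs, up to taking finitely many copies, as the set of global minimizers of \eqref{eq:model} with $n=3$ and suitable $\lambda,U_b$ (Theorem~\ref{thm:univ}).
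\item For all fixed $2\le s<n$, the problem $\mathrm{SDL}(n,s)$ is $\exists\R$-complete under randomized reductions (Theorem~\ref{thm:hard}). In particular it is not in NP unless $\exists\R\subseteq\mathrm{AM}$. The problem $\mathrm{SDL}(14,3)$ is $\exists\R$-complete in the usual sense (Proposition~\ref{prop:det}).
\item No K{\L} exponent below one is valid for all instances of \eqref{eq:model} with $n=3$. There are instances and starting points from which every method with sufficient decrease is slow, whatever its inner solver (Corollary~\ref{cor:rate}). In this sense the conjecture of \cite{ipad} holds already for its test problem.
\end{enumerate}

\section{Related Work}

\subsection{Existing Guarantees and Hardness Results for SDL}

Dictionaries can be recovered efficiently under random models for the codes \cite{sww,agm}, and they are unique under spark conditions when the samples are rich enough \cite{aeb,hs}. From the uniqueness papers we take the observation that a subspace carrying very many signals must be spanned by atoms.

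In the worst case, SDL is NP-hard when the dimension is part of the input \cite{till,rtl}. Sparse factorization with prescribed supports is NP-hard as well \cite{lrg}. Sitharam, Tarifi and Wang \cite{stw} view SDL with prescribed supports as an incidence problem and characterize its generic rigidity. We use the same geometric picture. To our knowledge, neither $\exists\R$-hardness nor universality has been published for SDL.

For rates, calculus rules now give the K{\L} exponents of a number of structured problems \cite{jo}. Overparameterized factorization has only quartic degeneracy, which adaptive steps can overcome \cite{ddj}. We show that the degeneracy of \eqref{eq:model} has no bounded order.

\subsection{Universality in Other Fields}

Universality theorems are known for point configurations \cite{mnev}, linkages \cite{km} and nonnegative matrix factorization \cite{shitov}. Encoding arithmetic by incidences goes back to von Staudt, and our multiplication is Ceva's theorem.

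The difficulty particular to SDL is that the incidences cannot be prescribed. Any atom may serve any signal, and in $\R^3$ doing so costs only one degree of freedom. Most of our proof excludes unintended supports. The last step uses equilibrium stresses, as in generic global rigidity \cite{con,gtt}. The replacement of generic numbers by random integers follows a standard method \cite{koi}.

\section{The Proposed Reduction Framework}

We first state the main results.

\begin{theorem}\label{thm:univ}
Let $P_1,\dots,P_k$ be rational polynomials whose common real zero set $V$ is nonempty and compact. There are $Y\in\Q^{3\times p}$, an integer $m$ and rationals $\lambda,U_b>0$ such that the set $\M$ of global minimizers of \eqref{eq:model} has the following properties.
\begin{enumerate}
\item[(a)] $\M$ is the set of all exact factorizations $Y=DW^\top$ with $m$ unit atoms and at most two nonzero entries per row of $W$. It is a finite disjoint union of compact sets, each semialgebraically homeomorphic to $V$.
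\item[(b)] One of these homeomorphisms extends to a continuous map $\iota$ on a neighborhood of $V$ such that, for some $c,C>0$,
\[
\dist(\iota(x),\M)\ge c\,\dist(x,V),\qquad \Psi(\iota(x))-\min\Psi\le C\sum_jP_j(x)^2 .
\]
\end{enumerate}
The numbers $m$ and $p$ are polynomial in the length of the description of the $P_j$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $n,s\ge1$. If $s=1$ or $s\ge n$, then $\mathrm{SDL}(n,s)$ is solvable in polynomial time. Otherwise it is $\exists\R$-complete under randomized polynomial-time many-one reductions with bounded error. The same completeness holds for $n=3$ when a bound on the total count $\|W\|_0$ is given in place of $s$.
\end{theorem}

Throughout, $o=(0,0,1)$. We write $\spn{\cdot}$ for the linear span and $[\cdot,\cdot,\cdot]$ for the determinant. The \emph{horizontal part} $\bar x$ of $x\in\R^3$ consists of its first two coordinates.

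A dictionary is a finite set of pairwise non-parallel nonzero vectors, each taken up to scale. The \emph{cost} of a signal is the least number of atoms whose span contains it. A signal is \emph{covered} if its cost is at most two. A dictionary is \emph{admissible} for a list of $p$ nonzero signals if their costs sum to at most $2p$. In that case
\begin{equation}\label{eq:trade}
\#\{\text{uncovered signals}\}\le\#\{\text{signals parallel to an atom}\}.
\end{equation}

\subsection{Multiplicative Reformulation}

A \emph{system} $\Sigma$ has unknowns $t_v\in[t_v^-,t_v^+]$, with rational bounds $0<t_v^-<t_v^+$, and equations
\begin{equation}\label{eq:sys}
(t_a+\kappa)\,t_b=\kappa' t_c\qquad(\kappa\ge0,\ \kappa'>0\text{ rational}).
\end{equation}
The indices $a,b,c$ may coincide. Products and positive constants are expressible directly. The sum $t_a+t_b=t_c$ is expressed by $t_xt_b=t_a$ and $(t_x+1)t_b=t_c$ with a new unknown $t_x$. It is $\exists\R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all unknowns in $[\frac12,2]$ \cite{aam}. Hence solvability of systems is $\exists\R$-hard.

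From now on the unknowns range over $\PP=\R\cup\{\infty\}$. We replace each interval by a new unknown $t_v'$ and the \emph{guard equation}
\[
(t_v')^2=g_v(t_v),\qquad g_v(t)=\frac{t-t_v^-}{t_v^+-t}.
\]
It is solvable in $\PP$ exactly when $t_v\in[t_v^-,t_v^+]$.

Every equation can be written as $\phi_1\phi_2\phi_3=1$, where each $\phi_i$ is a nonconstant M\"obius function of one unknown. For \eqref{eq:sys} the factors are $t_a+\kappa$, $t_b$ and $1/(\kappa't_c)$. For a guard equation they are
\begin{equation}\label{eq:guard}
\frac{t_v'-\alpha}{t_v'-\alpha'},\qquad \frac{t_v'+\alpha}{t_v'+\alpha'},\qquad \frac{g_v(t_v)-\alpha'^2}{g_v(t_v)-\alpha^2},
\end{equation}
with any constants satisfying $\alpha^2\ne\alpha'^2$. The product form is equivalent to the equation whenever the three factors are finite and nonzero.

We represent a value $\theta_1/\theta_2\in\PP$ by a vector $\theta\in\R^2\setminus\{0\}$, and write $\phi_i=\phi_i^+(\theta)/\phi_i^-(\theta)$ with linear forms $\phi_i^\pm$. Let $N$ bound both the number of unknowns and the number of equations, guards included. We take $N$ larger than a suitable absolute constant. All constants in $O(\cdot)$ in this section are absolute.

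\subsection{Signals and Intended Dictionaries}

The construction has two kinds of components. A \emph{gate} tests one equation. A \emph{hub} stores the value of one unknown in many atoms that move together. Each equation \eqref{eq:sys} receives $M_2=200N^2$ gates, and each guard equation receives $M_1=13NM_2$ gates. Let $G\le NM_1$ be the number of gates, and put
\[
r=4G+N,\quad H=30Nr,\quad B=r+NH+1,\quad L=2B^2,\quad Q=3GHL,\quad K=Q^9 .
\]

\paragraph{Gates.}
The parameters of a gate are vectors $q_1,q_2,q_3\in\R^3$ and linear forms $\sigma_1,\sigma_2,\sigma_3$ on $\R^2$. A guard gate also has its own constants $\alpha,\alpha'$ in \eqref{eq:guard}. With indices modulo three, the gate has three \emph{ports}
\[
A_i\theta=\sigma_i(\theta)q_i+\phi_i^+(\theta)q_{i+1}+\phi_i^-(\theta)q_{i+2}.
\]
The port $A_i$ belongs to the unknown that occurs in $\phi_i$.

Given values of the unknowns, the gate is \emph{regular} if $\phi_1,\phi_2,\phi_3$ are finite and nonzero. Its \emph{port atoms} $b_i=A_i\theta/\phi_i^-(\theta)$ and its \emph{center} $z$ are then
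\[
b_i=\tau_iq_i+\phi_iq_{i+1}+q_{i+2},\qquad z=q_1+\phi_1\phi_2q_2+\phi_2q_3,
\]
where $\tau_i=\sigma_i(\theta)/\phi_i^-(\theta)$. The plane $\Pi_i=\spn{q_i,b_i}$ consists of the vectors $\sum x_jq_j$ with $x_{i+1}=\phi_ix_{i+2}$. Thus $\Pi_1\cap\Pi_2=\spn z$, and
\begin{equation}\label{eq:ceva}
\Pi_1\cap\Pi_2\cap\Pi_3\ne\{0\}\iff\phi_1\phi_2\phi_3=1 .
\end{equation}

\paragraph{Hubs.}
Every unknown has $H$ hubs, with \emph{poles} $\pi=(-j,1)$ for $j=2,\dots,H+1$. A \emph{height} $h\in\R$ of a hub \emph{encodes} the value $\theta=(1,0)+h\pi$, that is, $1/h-j$. A hub contains two kinds of vectors $\beta\in\R^3$, called \emph{rails}.
\begin{itemize}
\item It has $K$ \emph{plain} rails, whose three coordinates are parameters.
\item For each port $A$ of its unknown it has $L$ \emph{links}. With $u=A(1,0)$ and $w=A\pi$, a link has two parameters $c,\mu$, a signal $y=cw-o$ and a rail $\beta=cu+\mu y$.
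\end{itemize}
There are $Q$ links in all. The \emph{rail atom} at height $h$ is $\beta+ho$. For a link,
\begin{equation}\label{eq:link}
\beta+ho=c\,A\theta+(\mu-h)y=c(u+\mu w)+(h-\mu)o .
\end{equation}

\paragraph{Signals.}
Let $R$ be the number of rails and put $m=1+R+4G$. The columns of $Y$ are the following.
\begin{enumerate}
\item[(S1)] For each rail $\beta$, the vectors $\beta+\nu o$ for $2(m+N)^2$ integers $\nu\ge2$. No integer is used twice in the whole construction.
\item[(S2)] For each unordered pair of rails $\beta,\gamma$ of one hub, at least one of them plain, the vector $\beta-\gamma$.
\item[(S3)] The signal $y$ of each link.
\item[(S4)] The \emph{gate signals} $q_1,q_2,q_3$ of each gate, each repeated $B$ times.
\end{enumerate}
The size of $Y$ is polynomial in $N$. Its entries are rational polynomials of bounded degree in the parameters.

Consider a solution of $\Sigma$ that avoids the poles and makes all gates regular. Give each hub the height that encodes the value of its unknown. The \emph{intended dictionary} consists of $o$, the rail atoms, the port atoms and the centers.

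\subsection{Identifiability Analyses}\label{sec:ident}

In this subsection the parameters are generic.

\begin{assumption}\label{ass}
The parameters are algebraically independent over $\Q$.
\end{assumption}

\begin{theorem}\label{thm:key}
Under Assumption~\ref{ass} the following hold.
\begin{enumerate}
\item[(a)] If $\Sigma$ is solvable, some dictionary with at most $m$ atoms covers all signals.
\item[(b)] If some dictionary with at most $m+N$ atoms is admissible, then $\Sigma$ is solvable.
\end{enumerate}
\end{theorem}

The proof rests on five lemmas. We first record some immediate consequences of Assumption~\ref{ass}. For every link, $u,w,o$ are linearly independent. Distinct signals are non-parallel. The horizontal parts of the rails are non-parallel to each other and to those of the signals (S2)--(S4). So the atom $\beta+ho$ is parallel to a signal only if $h$ is one of the integers $\nu$ of that rail.

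The atoms of an unknown dictionary may depend on the parameters, and the next lemma limits this dependence. A \emph{block} is the set of parameters of one gate, one plain rail or one link.

\begin{lemma}\label{lem:gen}
Let $\xi$ be a list of $\ell$ real numbers and $X_0$ a set of blocks. There is a set $X\supseteq X_0$ of blocks with $|X\setminus X_0|\le5\ell$ such that the parameters in any five or fewer blocks outside $X$ are algebraically independent over $\Q(\xi,X)$. If $\xi$ is algebraic, one may take $X=X_0$.
\end{lemma}

\begin{proof}
Start with $X=X_0$. While some set of at most five blocks violates the conclusion, add it to $X$. These blocks are independent over $\Q(X)$ but not over $\Q(\xi,X)$. Hence each addition lowers the transcendence degree of $\xi$ over $\Q(X)$, which can happen at most $\ell$ times.
\end{proof}

Let $\Theta\subset\PP$ be finite, and apply Lemma~\ref{lem:gen} to its finite points with $X_0=\emptyset$. Call a gate \emph{typical} for $\Theta$ if neither the gate nor any of its links is in $X$. All but $5|\Theta|$ gates are typical. An \emph{own vector} of a typical gate is a nonzero vector $\sum x_iq_i$ whose coefficients lie in the field generated by $\Theta$ and the parameters of that gate other than the $q_i$. When the unknowns have values in $\Theta$, call a gate \emph{good} if it is typical and regular. Typical guard gates are good, because their $\alpha,\alpha'$ are transcendental over $\Q(\Theta)$.

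\begin{lemma}\label{lem:pos}
\begin{enumerate}
\item[(i)] The horizontal part of an own vector is not parallel to that of any rail. Two own vectors have parallel horizontal parts only if they are parallel and belong to the same gate.
\end{enumerate}
Among good gates the following also hold.
\begin{enumerate}
\item[(ii)] If $\theta$ is in $\Theta$ or is a pole, then $A_i\theta$ is parallel neither to $z$ nor to $b_j$ with $j\ne i$.
\item[(iii)] No gate signal lies in the span of two port atoms.
\item[(iv)] The plane $\Pi_i$ contains neither $o$ nor a gate signal other than $q_i$.
\item[(v)] Three different planes $\Pi_i$ share a nonzero vector only if they belong to one gate.
\end{enumerate}
\end{lemma}

\begin{proof}
Each assertion involves at most three blocks. In (i), if the block of the rail is outside $X$, its horizontal direction is transcendental over the own vector. If it is in $X$, the rail does not depend on the typical gate, so the $q_i$ are generic over it. The second part of (i) holds because the $q_i$ are generic over the coefficients. In (ii), the direction of $A_i\theta$ varies with $\sigma_i$, while $z$ and $b_j$ do not involve $\sigma_i$.

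For (iii) within one gate, the determinants of $q_1$ with the three pairs of port atoms are, up to a nonzero factor,
\[
\phi_1\phi_2-\tau_2,\qquad \phi_1\tau_3-1,\qquad \tau_2\tau_3-\phi_2 .
\]
They are nonzero because the $\tau_i$ are generic. The other two signals are symmetric. Within one gate, $\Pi_i$ misses $q_{i+1}$ and $q_{i+2}$ by regularity.

In each remaining case, one of the vectors or planes involved is the only one from its gate. It is then generic over the others, which excludes the incidence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}(a)]
Choose a solution in real algebraic numbers, with $t_v'\in[0,\infty]$. All gates are good for it. In the intended dictionary, (S1) is covered by $o$ and a rail atom, and (S2) by two rail atoms. The signals (S3) are covered by \eqref{eq:link}, since $\mu\ne h$. Finally $q_i\in\spn{b_i,z}$ by \eqref{eq:ceva} and Lemma~\ref{lem:pos}(ii).
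\end{proof}

For the next two lemmas, fix an admissible dictionary with at most $m+N$ atoms.

\begin{lemma}\label{lem:hub}
The vector $o$ is an atom, and every hub has a height $h$ such that $\beta+ho$ is an atom for all its rails $\beta$.
\end{lemma}

\begin{proof}
\emph{Step 1: every rail carries an atom.}
By \eqref{eq:trade}, at most $B(m+N)\le(m+N)^2$ signals are uncovered. Two atoms that do not span the plane $\spn{\beta,o}$ cover at most one signal (S1) of the rail $\beta$. So each such plane contains two atoms. These planes meet pairwise in $\spn o$, and $2R>m+N$. Hence $o$ is an atom, and we can choose an atom $\beta+h_\beta o$ on each rail.

\emph{Step 2: most plain rails of a hub have the same height.}
Fix a hub. Call the difference $\beta-\gamma$ of two of its plain rails \emph{improper} if $h_\beta\ne h_\gamma$. For each covered improper signal, choose a pair of atoms that covers it. A plane contains at most three of these differences, because any four edges of a graph include three without a cycle. Therefore all but $O(Q^2K)$ improper signals are assigned to pairs of chosen atoms on plain rails, of any hubs. These pairs form a graph with at most $QK$ vertices. Label each edge by one of its signals.

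We claim that two vertices $d_1,d_2$ have $O(1)$ common neighbors. Apply Lemma~\ref{lem:gen} to their two heights, with $X_0$ consisting of their two rails. Call the rails outside $X$ \emph{free}. For all but $O(1)$ common neighbors $d$, the rail $\beta$ of $d$ is free, and the labels $y_1,y_2$ of the edges $dd_1,dd_2$ each involve a free rail. We show that this is impossible.

The plane $\spn{d_i,y_i}$ contains $d$ but not $o$. Since $d$ also lies in $\spn{o,\beta}$,
\begin{equation}\label{eq:three}
[\,d_1\times y_1,\ d_2\times y_2,\ o\times\beta\,]=0 .
\end{equation}
At most five free rails occur, so \eqref{eq:three} holds identically in them.

Suppose that a free rail other than $\beta$ occurs in $y_1$ but not in $y_2$. Then $(d_2\times y_2)\times(o\times\beta)$, a nonzero multiple of $d$, is parallel to $d_1$. This is false. By symmetry, a free rail other than $\beta$ occurs in both labels or in neither.

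Suppose that $\beta$ occurs in neither label. Then $(d_1\times y_1)\times(d_2\times y_2)$ is a multiple of $o$. It lies in $\spn{d_1,y_1}$, so it is zero. The two planes then coincide and $y_1\in\spn{d_1,d_2}$, although $y_1$ involves a free rail.

Up to signs and symmetry, we therefore have $y_1=\beta-\gamma$, and two cases remain.
\begin{itemize}
\item The rail $\gamma$ is free, and $y_2=\gamma-\gamma'$ with $\gamma'\in X$. The terms of degree three in \eqref{eq:three} are $\pm[d_1,o,\beta]\,[d_2,\gamma,\beta]$, which is not the zero polynomial.
\item The rail $\gamma$ is in $X$, and $y_2=\beta-\gamma'$ with $\gamma'\in X$. Put $n_1(x)=d_1\times(xo-\gamma)$ and $n_2(x)=d_2\times(xo-\gamma')$. Differentiating \eqref{eq:three} in $\beta$ at $\beta=xo$ gives $n_1(x)\times n_2(x)=\rho(x)o$ for a polynomial $\rho$. Its quadratic coefficient is $\pm[d_1,d_2,o]\ne0$. Taking the inner product with $n_1(x)$ gives $[d_1,\gamma,o]=0$. So $d_1=\gamma+h_\gamma o$. Now $\beta-\gamma\in\spn{d,d_1}$ forces $h_\beta=h_\gamma$, although $y_1$ is improper.
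\end{itemize}
This proves the claim.

By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{kst}, a graph on $v$ vertices in which any two have $O(1)$ common neighbors has $O(v^{3/2})$ edges. So the hub has $O(Q^2K^{3/2})$ improper signals. Some plain rail occurs in only $O(Q^2\sqrt K)$ of them. We take its height as the height $h$ of the hub.

\emph{Step 3: all rails have an atom at this height.}
Call an atom \emph{standard} if it lies on a plain rail at the height of its hub. Only $O(Q^3\sqrt K)$ atoms are not standard. At most one standard atom per hub is parallel to a signal. By \eqref{eq:trade}, only $O(Q^4\sqrt K)$ signals are uncovered.

Apply Lemma~\ref{lem:gen} to the hub heights and the coordinates of the nonstandard atoms, with all gate and link blocks in $X_0$. Let $\gamma$ be any rail. Since $K=Q^9$, its hub has a plain rail $\beta\ne\gamma$ outside $X$ such that $\beta-\gamma$ is covered. The vector $\beta$ is generic over $\gamma$, $h$ and those covering atoms that differ from $\beta+ho$. So the covering pair consists of $\beta+ho$ and another atom $d$, and
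\[
0=[d,\ \beta+ho,\ \beta-\gamma]=[d,\ \gamma+ho,\ \beta-\gamma]
\]
identically in $\beta$. Hence $d$ is parallel to $\gamma+ho$.
\end{proof}

From now on, rail atoms are taken at these heights. The remaining atoms other than $o$ are called \emph{spare}, and there are at most $r$ of them. By \eqref{eq:trade}, at most $Br+NH$ signals are uncovered. Also, at most $r+NH<B$ of the signals (S1)--(S3) have cost one. Each gate signal is repeated $B$ times, so admissibility gives
\begin{equation}\label{eq:budget}
\sum_{q}\operatorname{cost}(q)\le6G,
\end{equation}
where the sum is over the $3G$ distinct gate signals.

\begin{lemma}\label{lem:port}
\begin{enumerate}
\item[(a)] Let a hub have pole $\pi$ and encode $\theta$, and let $A$ be a port of the same unknown. Then $A\theta$ is an atom, or some spare atom lies in $\spn{A\pi,o}$.
\item[(b)] The heights generate a field of transcendence degree at most $30N^2$. Every unknown has a value $\theta$, encoded by one of its hubs, such that $A\theta$ is an atom for all its ports $A$.
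\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:gen} to the heights and the coordinates of the spare atoms, with all gate and plain blocks in $X_0$. We have $L>5(NH+3r)+Br+NH$. So some link between this port and this hub is outside $X$ and has a covered signal $y=cw-o$. Its parameter $c$ is transcendental over $u,w,h$ and those covering atoms that differ from its own rail atom.

If the covering pair omits that rail atom, it spans $\spn{w,o}$. By Lemma~\ref{lem:pos}(i) with $\Theta=\emptyset$, one of the two atoms is spare. Otherwise, \eqref{eq:link} shows that the second atom lies in $\spn{A\theta,cw-o}$, and it does so identically in $c$. It is then parallel to $A\theta$.

(b) Suppose that $30N$ hubs of one unknown encode distinct values. At least $M_1/2$ guard gates with a port $A$ of this unknown are typical for these values. By (a), each of these hubs yields an atom whose horizontal part is parallel to that of $A\theta$ or $A\pi$. The values are distinct, and so are the poles. By Lemma~\ref{lem:pos}(i), each such gate accounts for at least $15N$ spare atoms, and different gates account for different ones. This contradicts $r\le5NM_1$.

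So the hubs of each unknown encode fewer than $30N$ values, which gives the degree bound. As $H=30Nr$, some value $\theta$ is encoded by more than $r$ hubs. For any port $A$, their planes $\spn{A\pi,o}$ meet pairwise in $\spn o$. One of them contains no spare atom, and (a) applies.
\end{proof}

It remains to control the spare atoms that are not port atoms. Each has two degrees of freedom, while a center serves three signals. The next lemma shows that, up to an error due to the heights, only the intended supports achieve this gain.

\begin{lemma}\label{lem:gate}
Fix hub heights of transcendence degree $e$ over $\Q$. Give each unknown a value encoded by one of its hubs. Consider a dictionary consisting of $o$, the rail atoms, the port atoms of the good gates, and $n_0$ further atoms. Write each signal $q$ of a good gate as a combination, with nonzero coefficients, of $n_q$ linearly independent atoms.

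Call a good gate \emph{complete} if its equation holds and each $q_i$ is written with exactly $b_i$ and the center. Then the number of complete gates is at least
\[
\sum_q(3-n_q)-2n_0-3e .
\]
\end{lemma}

\begin{proof}
Write $q=\sum_dx_{qd}\,d$. Consider families of vectors $f_q\in\R^3$ in which $f_q$ is orthogonal to the atoms used for $q$. They form a space of dimension $\sum_q(3-n_q)$. Put $F_d=\sum_qx_{qd}f_q$, so that $F_d\perp d$ and $f_q\perp q$.

Let $\delta$ be the universal derivation of $\R$ over $\Q$. It sends algebraically independent numbers to linearly independent vectors, and a subfield of transcendence degree $e$ into a space of dimension $e$. Differentiating the representations gives
\begin{equation}\label{eq:work}
\sum_qf_q\cdot\delta q=\sum_dF_d\cdot\delta d .
\end{equation}

We impose three groups of linear conditions.
\begin{itemize}
\item $F_d=0$ for the further atoms. These are at most $2n_0$ conditions.
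\item $F_d=0$ for the rail atoms of links with $\mu=h$. There are at most $e$ such links, so these are at most $2e$ conditions.
\item Rail atoms and port atoms are rational functions of the parameters and the heights. We require that the part of \eqref{eq:work} arising from the differentials of the heights vanishes. These are at most $e$ conditions.
\end{itemize}
Let $S$ be the resulting space. Its dimension is at least the bound in the lemma. On $S$, we may compare the coefficients of the differentials of the individual parameters in \eqref{eq:work}.

A plain rail gives $F_d=0$ for its atom. For a link, the parameters $c,\mu$ give $F_d\perp u+\mu w$ and $F_d\perp cw-o$. Together with $F_d\perp d$ and \eqref{eq:link}, this gives $F_d=0$ when $h\ne\mu$. So $F_d$ vanishes except possibly at $o$ and at the port atoms.

In a good gate write $f_i=f_{q_i}$ and $F_i=F_{b_i}$. The parameters $\sigma_i$ and $q_i$ give
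\begin{equation}\label{eq:equil}
F_i\cdot q_i=0,\qquad f_i=\tau_iF_i+\phi_{i-1}F_{i-1}+F_{i+1}.
\end{equation}
Put $a_i=F_i\cdot q_{i+2}$. Since $F_i\perp b_i$, we have $\phi_iF_i\cdot q_{i+1}=-a_i$. Taking the inner product of the second equation in \eqref{eq:equil} with $q_i$ gives $a_{i-1}=a_{i+1}$. So the $a_i$ have a common value $a$. If $a=0$, all $F_i$ and $f_i$ of the gate vanish. If $a\ne0$, each $F_i$ is a nonzero normal of $\Pi_i$.

Thus the numbers $a$ of the good gates determine an element of $S$. It suffices to show that $a\ne0$ only at complete gates.

Fix an element of $S$, and let $T$ be the set of gates with $a\ne0$. Each of their $3|T|$ port atoms is used by some signal $q$ with $f_q\ne0$. There are at most $3|T|$ such signals, and each uses at most one port atom by Lemma~\ref{lem:pos}(iii). So each of these port atoms $b_i$ is used by exactly one such $q$, and $f_q$ is parallel to $F_i$. Then $q\in\Pi_i$, and $q=q_i$ by Lemma~\ref{lem:pos}(iv).

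The signal $q_i$ uses exactly one more atom $d\in\Pi_i$. It is neither $o$ nor a port atom, so $F_d=0$. The nonzero terms of $F_d$ are normals of distinct planes, so there are at least three of them. All these planes contain $d$. By Lemma~\ref{lem:pos}(v), they are the three planes of the gate. By \eqref{eq:ceva}, the gate is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}(b)]
Take the values from Lemma~\ref{lem:port}(b), and let $x$ be the number of gates that are not good. Use representations of least cost. By \eqref{eq:budget}, $\sum_q(3-n_q)\ge3G-6x$. The port atoms of the good gates are distinct spare atoms, so $n_0\le r-3(G-x)$. By Lemma~\ref{lem:gate}, all but at most
\[
12x+2N+90N^2
\]
gates are good and complete.

Typical guard gates are good, so $x\le5N+NM_2$, and this number is less than $M_1$. Every guard equation therefore has a complete gate and holds. So each $t_v$ lies in its interval, and all gates of the equations \eqref{eq:sys} are regular. Now $x\le5N$, so all but $152N^2<M_2$ gates are good and complete. Hence every equation holds.
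\end{proof}

\subsection{Implementable Reduction}

An algorithm cannot write down algebraically independent numbers. Random integers can replace them.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For $s=1$ one counts the directions of the signals. For $s\ge n$ one compares $m$ with the rank of $Y$. Membership in $\exists\R$ follows by describing the supports with zero--one variables, since we may assume $m\le p$.

Given $\Sigma$, consider the following three statements about the parameters:
\begin{itemize}
\item $Y$ has a $2$-sparse factorization with $m$ atoms;
\item $Y$ has a factorization with $m$ atoms and $\|W\|_0\le2p$;
\item $Y$ has a factorization with $m+N$ atoms and $\|W\|_0\le2p$.
\end{itemize}
By Theorem~\ref{thm:key}, each is equivalent to the solvability of $\Sigma$ under Assumption~\ref{ass}. Each is an existential formula of bounded degree with $N^{O(1)}$ variables and polynomials. By quantifier elimination \cite[Theorem 14.16]{bpr}, their truth depends only on the signs of $2^{N^{O(1)}}$ nonzero rational polynomials of degree $2^{N^{O(1)}}$ in the parameters.

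Where none of these polynomials vanishes, the truth values are locally constant. Points satisfying Assumption~\ref{ass} are dense, so the three equivalences hold there. By the Schwartz--Zippel lemma \cite{sch}, uniformly random integers with $N^{O(1)}$ bits avoid all the zeros with probability at least $1-2^{-N}$. This settles $\mathrm{SDL}(3,2)$ and the version with a total count.

For $s\ge3$, take $N\ge s$ and allow $m'=m+s-2$ atoms. Replace each signal $y$ by the vectors
\[
(y,\nu,\nu^2,\dots,\nu^{s-2})\in\R^{s+1},\qquad \nu=1,\dots,(s-2)\tbinom{m'}{s}+1 .
\]
A $2$-sparse solution gives an $s$-sparse one when the last $s-2$ unit vectors are added as atoms. Conversely, in an $s$-sparse solution some $s$ atoms cover $s-1$ of these vectors. Their span then contains $\spn y\oplus\R^{s-2}$, so its projection to $\R^3$ has dimension at most two and contains $y$. The projected dictionary has at most $m+N$ atoms and covers all original signals. Finally, for $n>s+1$, append zero coordinates.
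\end{proof}

At the price of a larger fixed dimension and sparsity, randomness can be removed. The proof is in Appendix~A.

\begin{prop}\label{prop:det}
$\mathrm{SDL}(14,3)$ is $\exists\R$-complete under deterministic polynomial-time many-one reductions.
\end{prop}

\section{Results for SDL with $\ell_0$ Penalty}

\subsection{The Set of Global Minimizers}

The proof of Theorem~\ref{thm:key} allows a few gates to have unintended supports. To remove them, we scale $V$ into a small neighborhood of a rational point.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
\emph{Step 1: the system.}
Put $t_0=1+\varepsilon$ and $t_i=1+\varepsilon x_i$. If $\Delta\ge1$ bounds the degrees, then $\varepsilon^\Delta P_j(x)$ is a polynomial in $t_0,t_1,\dots$ that vanishes when all of them equal $1$. Evaluate it step by step, carrying every intermediate result as a difference of two positive quantities. This needs only sums, products and positive constants. Require the two final quantities to be equal for each $j$, and add the equation $t_0t_0=(1+\varepsilon)t_0$.

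We obtain systems $\Sigma_\varepsilon$ of polynomial size, in which only one coefficient depends on $\varepsilon$. Setting all inputs to $1$ gives a rational solution $t^*$ of $\Sigma_0$. Use the intervals $[t_v^*/2,3t_v^*/2]$, so that $g_v(t_v^*)=1$. Call the points with $t=t^*$ and $t_v'=\pm1$ the \emph{base points}. For small rational $\varepsilon>0$, the solutions of $\Sigma_\varepsilon$ form one copy of $V$ near each base point. These copies shrink to the base points as $\varepsilon\to0$.

Fix parameters satisfying Assumption~\ref{ass}. At a base point we take $X=\emptyset$, so all gates are good.

\emph{Step 2: intended dictionaries have unique codes.}
At a base point the $m$ intended atoms are pairwise non-parallel, by Lemma~\ref{lem:pos}. We check that each signal is covered by only one pair.

For (S1), the signal does not stay in a fixed plane as the parameters of its rail vary. So the pair contains that rail's atom. The second atom lies in $\spn{\beta,o}$ and must be $o$. For (S2) and (S3), the arguments of Step 3 of Lemma~\ref{lem:hub} and of Lemma~\ref{lem:port}(a) now apply to every such signal. No spare atom lies in $\spn{A\pi,o}$, by Lemma~\ref{lem:pos}(i),(ii). For (S4), apply Lemma~\ref{lem:gate} with $e=0$ and $n_0=G$ to any representations by at most two atoms.

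These properties say that certain determinants are nonzero. So they hold for all intended dictionaries when $\varepsilon$ is small.

\emph{Step 3: all hubs agree.}
We claim that, for small $\varepsilon$, every admissible dictionary with at most $m$ atoms is intended. Suppose not, and take counterexamples along a sequence $\varepsilon\to0$. By the proof of Theorem~\ref{thm:key}(b), their values solve $\Sigma_\varepsilon$, and all but $152N^2$ gates are good and complete. Pass to a subsequence along which the values tend to one base point.

Suppose that a hub encodes a value $\theta'$ different from the value of its unknown. All but $10N$ gates are typical for $\theta'$ together with the values. Those that are also complete account for at least $4(G-152N^2-10N)$ spare atoms, as port atoms and centers.

Each of these typical guard gates that has a port $A$ of this unknown yields, by Lemma~\ref{lem:port}(a), an atom with the horizontal direction of $A\theta'$ or $A\pi$. Neither $\theta'$ nor $\pi$ is the value of the unknown. By Lemma~\ref{lem:pos}(i),(ii), we get at least $M_1-10N$ additional spare atoms. The total exceeds $4G$, a contradiction.

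Hence $o$, the rail atoms and the port atoms are all as intended. Call them \emph{fixed}. They converge to their pairwise distinct positions at the base point, and there are at most $G$ other atoms.

\emph{Step 4: all gates are complete.}
Label the atoms, and pass to a subsequence along which they converge in the projective plane. We may also assume that each gate signal $q$ is represented at least cost by the same $n_q$ labels throughout. By \eqref{eq:budget}, $\sum n_q\le6G$. Work in a rational affine chart that contains all limits and all gate signals.

Place the fixed atoms at their limits and let the others vary, keeping all atoms distinct. Let $Z$ be the set of $3G$-tuples of points such that, for some such placement, the point indexed by $q$ lies in the affine hull of its $n_q$ atoms. We impose no condition when $n_q=3$. Then $Z$ is semialgebraic over the field $E$ generated by the limits of the fixed atoms, and
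\[
\dim Z\le2G+\sum_q(n_q-1)\le5G .
\]

The tuple of gate signals lies in the closure of $Z$. To see this, translate each fixed atom to its limit, and translate every atom with that limit by the same vector. The translations tend to zero, and the atoms eventually remain distinct. A line through two atoms with equal limits is only translated. A line through two atoms with different limits keeps its limit. So the distance from each signal to the corresponding new hull tends to zero.

This tuple has transcendence degree at least $5G$ over $E$. Indeed, at the base point the projective positions of the rail atoms are algebraically independent over all gate parameters. For links this follows from \eqref{eq:link}. Given $\alpha,\alpha'$, the six projective points $q_i,b_i$ of a gate determine the $\tau_i$, and determine $q_1,q_2,q_3$ up to a common factor. So they have transcendence degree $11$, of which the $b_i$ account for at most $6$. Different gates are independent.

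The frontier of a nonempty semialgebraic set has smaller dimension than the set \cite[Proposition 2.8.13]{bcr}. The tuple therefore lies in $Z$ itself. Apply Lemma~\ref{lem:gate} to a corresponding placement, with $e=0$ and $n_0\le G$. We omit zero coefficients and use any representation when $n_q=3$. All $G$ gates are complete. So no $n_q$ equals $1$, all equal $2$, and the labels form the intended supports. In the counterexamples, the atom shared by the three signals of a gate then lies in $\Pi_1\cap\Pi_2$ and is the center. These dictionaries are intended after all, which proves the claim.

\emph{Step 5: rational data and the penalty.}
Fix a small rational $\varepsilon>0$. The conclusions of Steps 2--4 form a first-order property of the parameters over $\Q$. It holds at an algebraically independent point, hence on a neighborhood of it. Choose rational parameters nearby, so that all gates also remain regular on the compact solution set.

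Now the exact factorizations with $m$ unit atoms and $\|W\|_0\le2p$ are the intended ones, and each has exactly two nonzero entries per row. They form one copy of $V$ for each base point and each choice of order and signs for the atoms. These copies are disjoint because $\varepsilon$ is small. Choose $U_b$ strictly larger than all their code entries in absolute value.

On the compact feasible set where $\|W\|_0\le2p-1$, the term $\frac12\|Y-DW^\top\|^2$ has a positive minimum. Choose a rational $\lambda>0$ with $2p\lambda$ below this minimum. Then $\min\Psi=2p\lambda$, and (a) follows.

\emph{Step 6: the map $\iota$.}
For $x$ near $V$, compute the $t_v$ as in Step 1, ignoring the final equalities, and take $t_v'=\sqrt{g_v(t_v)}$. Form the atoms by the same formulas and normalize them. As codes, take the least-squares coefficients on the intended pairs. This defines a continuous feasible map $\iota$.

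Every signal is represented exactly, except for $q_3$ in the gates of the final equalities. Its residual is $O(|\phi_1\phi_2\phi_3-1|)=O(|P_j(x)|)$, with constants depending on the instance. This gives the second inequality in (b). Near $\iota(V)$, the heights recover $x$ as a Lipschitz function of the atoms. The other copies of $V$ are at positive distance, which gives the first inequality.
\end{proof}

\begin{remark}
A point of $V$ is recovered from any minimizer by rational operations. Taking $P_1=x^5-x-1$ gives rational signals in $\R^3$ for which no optimal dictionary can be expressed in radicals.
\end{remark}

\subsection{Convergence Rates}

We say that $\Psi$ has K{\L} exponent $\vartheta\in[0,1)$ at a global minimizer if
\[
\dist(0,\partial\Psi)\ge c\,(\Psi-\min\Psi)^{\vartheta}
\]
for some $c>0$ at all nearby points where $\Psi-\min\Psi$ is positive and small. The analyses of PAM, PALM and IPAD are built on the K{\L} inequality and on sufficient decrease:
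\begin{equation}\label{eq:dec}
\Psi(\mathbf z^t)-\Psi(\mathbf z^{t+1})\ge a\,\|\mathbf z^{t+1}-\mathbf z^t\|^2,\qquad a>0 .
\end{equation}

\begin{corollary}\label{cor:rate}
For every $k\ge1$ there is a rational instance of \eqref{eq:model} with $n=3$, with $m$ and $p$ polynomial in $k$, and with a finite set $\M$ of global minimizers, such that the following hold.
\begin{enumerate}
\item[(a)] At some point of $\M$, every K{\L} exponent is at least $1-2^{-(k+1)}$.
\item[(b)] There are $c>0$ and feasible starting points at arbitrarily small distances $\rho>0$ from $\M$ from which every sequence satisfying \eqref{eq:dec} needs at least $c\,a\,\rho^{\,2-2^{k+1}}$ iterations to come within $\rho/2$ of $\M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:univ} to $x_{j+1}-x_j^2$ for $j<k$ and to $x_k^2$, so that $V=\{0\}$. For small $\zeta>0$ put $x_j=\zeta^{2^{j-1}}$, $\mathbf z^0=\iota(x)$ and $\rho=\dist(\mathbf z^0,\M)$. Then $0<\rho\to0$ as $\zeta\to0$, and Theorem~\ref{thm:univ}(b) gives
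\begin{equation}\label{eq:flat}
\Psi(\mathbf z^0)-\min\Psi\le C\rho^{2^{k+1}} .
\end{equation}
By \eqref{eq:dec} and the Cauchy--Schwarz inequality, $a\|\mathbf z^t-\mathbf z^0\|^2\le t\,C\rho^{2^{k+1}}$. This proves (b).

If $\vartheta$ is a K{\L} exponent at $\iota(0)$, then $(\Psi-\min\Psi)^{1-\vartheta}$ has subgradients bounded away from zero at nearby points where it is positive and small. Ekeland's variational principle then gives $\rho\le C'(\Psi(\mathbf z^0)-\min\Psi)^{1-\vartheta}$. Comparing with \eqref{eq:flat} as $\rho\to0$ proves (a).
\end{proof}

\begin{remark}
The bound $U_b$ is needed to show that the exact factorizations are globally optimal for \eqref{eq:model}. We do not estimate the number of bits of $\lambda$. The hardness statements therefore concern exact factorization under a sparsity bound, and we do not claim them for the penalized decision problem.
\end{remark}

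\section{Conclusions}

With free supports, three-dimensional signals and two atoms per signal, dictionary learning already encodes arbitrary real polynomial systems. This determines the complexity of its exact version, up to randomized reductions, for every fixed dimension and sparsity. It also shows that the form of the $\ell_0$ model alone implies no uniform K{\L} exponent, so faster guarantees for methods with sufficient decrease need assumptions on the data or the starting point. Our instances are worst-case and highly overcomplete. Whether $\mathrm{SDL}(3,2)$ is $\exists\R$-hard under deterministic reductions remains open.

\section*{Appendix A: Proof of Proposition~\ref{prop:det}}

\paragraph{Planar systems.}
Start from the problem of \cite{aam}, and write each range condition as $(x-\frac12)(2-x)=w^2$. This gives an $\exists\R$-hard family of systems of linear equations and products $z=xx'$, all of whose solutions have entries in $[-2,2]$.

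We pass to unknowns in $\R^2$ with two kinds of constraints. A \emph{linear constraint} is $\alpha_1y_i+\alpha_2y_j+\alpha_3y_l=c$, with three distinct unknowns, nonzero rational coefficients and $c\in\Q^2$. A \emph{parallel constraint} is $\det(y,y')=0$. Three independent linear constraints force three unknowns to vanish. Using these as padding, together with auxiliary unknowns, we obtain constants and all rational linear combinations.

Store a real number $x$ as $(x,0)$ and $(0,x)$. For this, require the two vectors and their sum to be parallel to $(3,0)$, $(0,3)$ and $(3,3)$, respectively. Express $z=xx'$ by requiring $(z,x')$ to be parallel to $(3x,3)$. In every solution, the two vectors of each parallel constraint are different.

\paragraph{Signals.}
For each parallel constraint put $P(\tau)=y+\tau(y'-y)$. For $\tau=3,6,9$, add a triple of unknowns $a,a',a''$, with linear constraints forcing
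\[
2a=P(\tau-1),\qquad -2a'=P(\tau+1),\qquad a''=0 .
\]
Each triple is one \emph{group}, and every other unknown is a group by itself. Give each group two vectors $e,e'\in\Q^{12}$, all distinct and on the curve $(1,\nu,\dots,\nu^{11})$. The planes $\spn{e,e'}$ of any six groups are then independent. A single unknown has \emph{base vector} $e$, and a triple has base vectors $e,e',e+e'$.

Let there be $\ell\ge2$ unknowns, with base vectors $e_i$, and put $m=\ell+2$. The signals in $\R^2\oplus\R^{12}$ are:
\begin{itemize}
\item $(\nu,\nu^2,e_i)$ for each unknown and $\nu=1,\dots,2\binom m3+1$;
\item $(c,\alpha_1e_i+\alpha_2e_j+\alpha_3e_l)$ for each linear constraint;
\item $(0,e-e')$ for each triple.
\end{itemize}
The three pairs among $(a,e),(a',e'),(a'',e+e')$ each span exactly one vector with second component $e-e'$. The first components of these vectors are $P(\tau-1)$, $P(\tau)$ and $P(\tau+1)$.

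\paragraph{Correctness.}
Given a solution, take a basis of $\R^2$ and the atoms $(y_i,e_i)$. The first two kinds of signals are $3$-sparse. So is the third, because the affine line $P$ passes through $0$.

Conversely, suppose that there is a $3$-sparse factorization. For each $i$, some three atoms cover three of its signals of the first kind, so they span $\R^2\oplus\spn{e_i}$. These spaces meet pairwise in $\R^2$. If the atoms in $\R^2$ span dimension $j$, then $j+\ell(3-j)\le\ell+2$, so $j=2$. The dictionary therefore consists of a basis $o_1,o_2$ of $\R^2$ and one atom $(y_i,e_i)$ for each $i$.

By the independence of any six groups, the signal of a linear constraint must use exactly the atoms of its three unknowns. So the linear constraints hold. Likewise, the signal of a triple uses only atoms of that triple, or two of them and one of $o_1,o_2$.

If $\det(y,y')\ne0$, the line $P$ misses $0$, and only the second option remains. Then each of the three triples has one of its points $P(\tau-1),P(\tau),P(\tau+1)$ parallel to $o_1$ or $o_2$. These are three different points, while each of $o_1,o_2$ is parallel to at most one point of $P$. So the parallel constraints hold as well. \qed

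\end{document}
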